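# Fixed points of ϕ-asymptotically nonexpansive mappings and a counterexample to the Goebel–Kirk theorem for ϕ

Claude

*Autonomous unpublished manuscript*

**Abstract**

We construct a uniformly convex and uniformly smooth norm on $\ell_2$, arbitrarily close to the usual one, with the following property. For every $k>1$, some nonempty bounded closed convex set has a fixed point free self-mapping $T$ such that $\phi(T^nx,T^ny)\le k\phi(x,y)$ for all $n$. Hence the Goebel–Kirk theorem on uniformly Lipschitzian mappings becomes false when the squared norm distance is replaced by the functional $\phi$. We also prove that a smooth and strictly convex Banach space is reflexive if and only if every $\phi$-asymptotically nonexpansive self-mapping of a nonempty bounded closed convex subset has a fixed point.

Key Words: $\phi$-asymptotically nonexpansive mapping, Uniformly Lipschitzian mapping, Fixed point property, Renorming, Reflexivity.

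Mathematics Subject Classification: 47H09, 47H10, 46B03, 46B20.

## 1. Introduction

Let $E$ be a real smooth Banach space with normalized duality mapping $J$. As in Alber [1], put
$$\phi(x,y)=\|x\|^2-2\langle x,Jy\rangle+\|y\|^2,\quad x,y\in E.$$
In a Hilbert space, $\phi(x,y)=\|x-y\|^2$. Let $C\subset E$ be nonempty, closed and convex, and let $T:C\to C$ satisfy
$$\phi(T^nx,T^ny)\le k_n\phi(x,y),\quad\forall x,y\in C,\ n\ge1.\tag{1.1}$$
The mapping $T$ is called $\phi$-asymptotically nonexpansive if $1\le k_n\to1$, and $\phi$-nonexpansive if all $k_n=1$. We call it uniformly $\phi$-Lipschitzian with constant $k$ if all $k_n=k$. In the quasi-$\phi$-asymptotically nonexpansive class, the fixed point set $F(T)$ is assumed to be nonempty, and (1.1), with $k_n\to1$, is required only for $x\in F(T)$.

Takahashi and Zembayashi [15] proved convergence theorems for equilibrium problems and relatively nonexpansive mappings. Cho, Qin and Kang [2] treated quasi-$\phi$-asymptotically nonexpansive mappings. Zhao and He [16] obtained strong convergence for a family of such mappings together with an equilibrium problem, in an arbitrary uniformly convex and uniformly smooth space. In these results the existence of a fixed point is a hypothesis.

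For the norm distance, existence theorems are classical. In 1972, Goebel and Kirk [4] showed that an asymptotically nonexpansive self-mapping of a bounded closed convex subset of a uniformly convex space has a fixed point. In 1973, they showed [5] that the Lipschitz constants of the iterates need not tend to $1$: for every uniformly convex space there is a number $L>1$ such that a uniform bound by $L$ suffices. Lifshitz [10] allowed any $L<\sqrt2$ in Hilbert spaces; see Ma [12] for the sharp Hilbert space threshold. Recently, the fixed point property for nonexpansive mappings was announced for all reflexive spaces [14]. By a theorem of Lin [11], that property does not imply reflexivity.

These results raise the question of how much of the existence theory survives when $\phi$ replaces the squared distance. We prove the following.

1. The 1973 theorem does not survive, even for a uniformly convex and uniformly smooth norm arbitrarily close to the Hilbert norm. In one such space there are fixed point free uniformly $\phi$-Lipschitzian self-mappings of bounded closed convex sets for every constant $k>1$ (Theorem 3.1). This is our main result.
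2. The 1972 theorem survives in every smooth, strictly convex and reflexive space (Theorem 3.2).
3. Every smooth nonreflexive space has a bounded closed convex subset with a fixed point free strict $\phi$-contraction (Theorem 3.3).

The main construction uses the fact that moving along a nearly flat piece of a unit sphere, or turning around a near-corner, costs very little in terms of $\phi$. By alternating these two motions, we move the mass of a unit vector to later and later coordinates at a very small cost. An auxiliary variable controls how far one application of the mapping moves it.

## 2. Preliminaries

We write $|\cdot|$ for the Euclidean norm of $\mathbb R^2$ and of $\ell_2$. The definition of $\phi$ gives
$$(\|x\|-\|y\|)^2\le\phi(x,y),\qquad\phi(x,y)+\phi(y,x)=2\langle x-y,Jx-Jy\rangle.\tag{2.1}$$
For unit vectors $u,u'$ and $r,r'\ge0$, it also gives
$$\phi(ru,r'u')=(r-r')^2+rr'\phi(u,u').\tag{2.2}$$
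In an $\ell_2$-sum of smooth spaces, $\phi$ is the sum of the corresponding functionals of the summands. A space is uniformly smooth if and only if its dual is uniformly convex.

We need three known results.

**Lemma 2.1** ([3]) *If the moduli of convexity of Banach spaces $X_n$ satisfy $\inf_n\delta_{X_n}(t)>0$ for every $t\in(0,2]$, then their $\ell_2$-sum is uniformly convex.*

**Lemma 2.2** ([6]) *On every nonreflexive Banach space there is a continuous linear functional which does not attain its norm.*

**Lemma 2.3** (Local reflexivity, [7]) *Let $M\subset E^{**}$ be a finite-dimensional subspace, $\mathcal L\subset E^*$ a finite set and $\varepsilon>0$. There is a linear mapping $U:M\to E$ such that $\|U\|\le1+\varepsilon$, $U$ is the identity on $M\cap E$, and $\langle Uv,f\rangle=\langle f,v\rangle$ for all $v\in M$ and $f\in\mathcal L$.*

We call a norm $N$ on $\mathbb R^2$ *regular* if it is smooth and strictly convex, $N(x,y)=N(|x|,|y|)$, and $N(1,0)=1$. Such a norm is strictly increasing in $|x|$ and in $|y|$. For $\theta\in[0,\pi/2]$, let $\gamma(\theta)=(a(\theta),b(\theta))$ be the $N$-unit vector with polar angle $\theta$, and let $\gamma^*(\theta)=(a^*(\theta),b^*(\theta))$ be its norming functional. These coordinates are nonnegative, and $b$ is nondecreasing. Put
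$$d(\theta,\theta')=1-\langle\gamma(\theta),\gamma^*(\theta')\rangle\ge0.$$
For a norm $N_j$, these functions carry the subscript $j$.

**Lemma 2.4** *Let $N_j$, $j\ge1$, be regular norms with $(1+\varepsilon_j)^{-1}|\cdot|\le N_j\le(1+\varepsilon_j)|\cdot|$, where $\sum_j\varepsilon_j<\infty$. Put $M_j=\prod_{i\ge j}(1+\varepsilon_i)$. There are seminorms $\|\cdot\|_j$ on $\ell_2$ such that*
$$\|x\|_j=N_j(x_j,\|x\|_{j+1}),\qquad M_j^{-1}|(x_i)_{i\ge j}|\le\|x\|_j\le M_j|(x_i)_{i\ge j}|.\tag{2.3}$$
*The space $X=(\ell_2,\|\cdot\|_1)$ is uniformly convex and uniformly smooth.*

*For a unit vector $u\in X$ with positive coordinates, define its angles by $\tan\theta_j=\|u\|_{j+1}/u_j$. Then*
$$\|u\|_j=\prod_{i<j}b_i(\theta_i),\qquad u_j=a_j(\theta_j)\prod_{i<j}b_i(\theta_i).\tag{2.4}$$
*For two such vectors $u,u'$,*
$$\phi(u,u')=2\sum_{j\ge1}w_jd_j(\theta_j,\theta_j'),\qquad w_j=\prod_{i<j}b_i(\theta_i)b_i^*(\theta_i')\le M_1^2.\tag{2.5}$$

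*Proof.* For finitely supported $x$, define $\|x\|_j$ by downward recursion, starting with $0$ beyond the support. The bounds in (2.3) follow by induction, and the seminorms extend to $\ell_2$ by continuity.

Let $x^n,y^n$ be unit vectors with $\|x^n+y^n\|_1\to2$. After passing to a subsequence, all coordinates and all the seminorms of $x^n$, $y^n$ and $x^n+y^n$ converge. Suppose that, for some $j$,
$$\|x^n\|_j\to\rho_j,\qquad\|y^n\|_j\to\rho_j,\qquad\|x^n+y^n\|_j\to2\rho_j.$$
The recursion and the strict convexity of $N_j$ show that $(x_j^n,\|x^n\|_{j+1})$ and $(y_j^n,\|y^n\|_{j+1})$ have the same limit. The strict monotonicity of $N_j$ then gives the displayed relations for $j+1$. Thus they hold for all $j$, and $x^n-y^n\to0$ coordinatewise. The parallelogram law for the tails gives
$$\limsup_n|x^n-y^n|^2\le4\rho_j^2(M_j^2-M_j^{-2}).$$
Since $\{\rho_j\}$ is bounded and $M_j\to1$, the space $X$ is uniformly convex. The dual norms on the tail spaces satisfy (2.3) with $N_j^*$ in place of $N_j$. The same argument shows that $X^*$ is uniformly convex.

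Formula (2.4) follows from $(u_j,\|u\|_{j+1})=\|u\|_j\gamma_j(\theta_j)$. Let $u^{(j)}=(u_i)_{i\ge j}/\|u\|_j$. In the respective tail spaces,
$$u^{(j)}=(a_j(\theta_j),\,b_j(\theta_j)u^{(j+1)}),\qquad Ju^{(j)}=(a_j^*(\theta_j),\,b_j^*(\theta_j)Ju^{(j+1)}).$$
Hence $D_j=1-\langle u^{(j)},Ju'^{(j)}\rangle\in[0,2]$ satisfies
$$D_j=d_j(\theta_j,\theta_j')+b_j(\theta_j)b_j^*(\theta_j')D_{j+1}.$$
Since $b_i,b_i^*\le1+\varepsilon_i$, we have $w_j\le M_1^2$ and $w_j\le M_1\|u\|_j\to0$. Iteration gives (2.5). □

**Lemma 2.5** *Let $\psi$ be an increasing homeomorphism of $[0,\pi/2]$ with $\omega=\max_\theta|\psi(\theta)-\theta|\le1/2$. Put*
$$I(\theta,\theta')=\int_{\theta'}^\theta(\psi(v)-\psi(\theta'))\,dv.$$
*There is a regular norm for which both $\gamma(\theta)$ and $\gamma^*(\theta)$ equal $(\cos\theta,\sin\theta)+O(\omega)$, with an absolute implied constant. Moreover, $d(\theta,\theta')/I(\theta,\theta')\to1$ uniformly as $\omega+|\theta-\theta'|\to0$, $\theta\ne\theta'$.*

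*Proof.* Put $r(\theta)=\exp\int_0^\theta\tan(v-\psi(v))\,dv$ and $\gamma(\theta)=r(\theta)(\cos\theta,\sin\theta)$. Then
$$\frac{d\gamma}{d\theta}=\frac{r(\theta)}{\cos(\theta-\psi(\theta))}(-\sin\psi(\theta),\cos\psi(\theta)).$$
The tangent direction turns continuously and strictly monotonically from $(0,1)$ to $(-1,0)$. Reflection in the axes therefore gives the unit circle of a regular norm, with
$$\gamma^*(\theta)=\frac{(\cos\psi(\theta),\sin\psi(\theta))}{r(\theta)\cos(\theta-\psi(\theta))}.$$
This proves the first assertion. When $\omega+|\theta-\theta'|$ is small, differentiation in $\theta$ shows that
$$-\log(1-d(\theta,\theta'))=\int_{\theta'}^\theta\big[\tan(v-\psi(\theta'))-\tan(v-\psi(v))\big]\,dv.$$
By the mean value theorem, the integral lies between $I(\theta,\theta')$ and $\sec^2(\omega+|\theta-\theta'|)\,I(\theta,\theta')$. Since $I(\theta,\theta')\to0$, the second assertion follows. □

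The next lemma is the main part of the construction.

**Lemma 2.6** *Let $\varepsilon,m,\kappa\in(0,1]$, let $A,B>0$ with $A^2+B^2<1$, and let $0<\alpha<\arcsin B$. There are a regular norm $N$, numbers $\mu,\kappa'\in(0,1]$, and a continuous nonincreasing function $G:[\alpha,\pi/2]\to[0,\kappa]$ with $G(\pi/2)=0$, such that the following hold for all $\theta,\theta'\in[\alpha,\pi/2]$.*

(i) *$(1+\varepsilon)^{-1}|\cdot|\le N\le(1+\varepsilon)|\cdot|$, $N(A,B)\le1$, and $b(\theta),b^*(\theta)\ge\frac12\sin\alpha$.*

(ii) *If $G(\theta)>0$, then $a(\theta)\ge A$. If $G(\theta)\le\kappa'$, then $b(\theta)\ge B$.*

(iii) *$\mu^2(G(\theta)-G(\theta'))^2\le m\,d(\theta,\theta')$.*

(iv) *For $s>0$, put $Z(\theta,s)=\min\{v\in[\theta,\pi/2]:G(v)\le s\}$. If $s,s'>0$, $s\ge\frac12\varepsilon\mu G(\theta)$ and $s'\ge\frac12\varepsilon\mu G(\theta')$, then $\tilde\theta=Z(\theta,s)$ and $\tilde\theta'=Z(\theta',s')$ satisfy*
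$$b(\tilde\theta)\le(1+\varepsilon)b(\theta),\qquad b^*(\tilde\theta)\le(1+\varepsilon)b^*(\theta),$$
$$d(\tilde\theta,\tilde\theta')\le(1+\varepsilon)d(\theta,\theta')+\varepsilon(s-s')^2.$$

*Proof.* The proof has five steps.

**Step 1.** Choice of the constants.

Put $\zeta=\varepsilon/10$. For $\delta\in(0,1)$, put
$$\mu=\frac{\delta\sqrt m}{10},\qquad L=\log\frac2{\varepsilon\mu},\qquad\Lambda=L\Big(1+\frac1\zeta\Big),\qquad\lambda=\frac\zeta\Lambda.$$
Then $1<L<\Lambda$. Since $\Lambda$ grows only logarithmically as $\delta\to0$, we can fix $\delta$ with $7\Lambda\delta^2\le\varepsilon$. By Lemma 2.5, there is $\tau\in(0,1/2)$ such that
$$(1+\zeta)^{-1}I(\theta,\theta')\le d(\theta,\theta')\le(1+\zeta)I(\theta,\theta')\tag{2.6}$$
whenever $\omega\le\tau$ and $|\theta-\theta'|\le2\tau$. Fix $\beta\in(\alpha,\pi/2)$ with $\cos\beta>A$ and $\sin\beta>B$.

Below, $h\in(0,\tau/4)$ is taken sufficiently small in terms of these data. After that, $g\in(0,\kappa]$ is taken sufficiently small, and in particular $\delta g<\lambda h$.

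**Step 2.** Construction of $N$ and $G$.

We define continuous positive functions $p,q$ on $[0,\infty)$, with $p(0)=q(0)=\delta g$, and put
$$\xi(t)=\alpha+\int_0^tp,\qquad\chi(t)=\alpha+\int_0^tq.$$
Alternate the following two phases, beginning with (P):

(P) $\dot p=\lambda p$ and $\dot q=-(2+\lambda)q$, until $p=\lambda h$;

(Q) $\dot q=\lambda q$ and $\dot p=-(2+\lambda)p$, until $q=\lambda h$.

As soon as $\xi=\beta$, stop alternating and use $\dot p=-p$, $\dot q=-q$ from then on. Thus
$$pq=\delta^2g^2e^{-2t},\qquad p,q\le\lambda h,\qquad-3\le\dot p/p,\ \dot q/q\le\lambda\ \text{ a.e.}\tag{2.7}$$

Every phase has finite length. At the end of a complete phase, one of $p,q$ equals $\lambda h$ and the other is at most $\delta^2g^2/(\lambda h)$. Write $h'=\lambda h/(2+\lambda)<h$. As $g\to0$, the increment of $(\xi,\chi)$ tends to $(h,0)$ over the first phase, to $(h',h)$ over each complete phase (Q), and to $(h,h')$ over each later complete phase (P).

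Hence $\xi$ reaches $\beta$ after a number of phases that is bounded as $g\to0$. At the ends of the complete phases, $\xi-\chi$ tends alternately to $h$ and $h'$. Within any phase, and also after the alternation stops, each of $\xi,\chi$ increases by at most $h$. For small $g$ we therefore have
$$|\xi-\chi|\le4h,\qquad\beta<\xi(\infty)\le\beta+h.$$
For small $h$, both $\xi(\infty)$ and $\chi(\infty)$ are less than $\pi/2$.

Let $\psi$ be the identity on $[0,\alpha]$, put $\psi(\xi(t))=\chi(t)$, and extend $\psi$ continuously and affinely to $[\xi(\infty),\pi/2]$ with $\psi(\pi/2)=\pi/2$. Then $\omega\le4h$. Let $N$ be the norm given by Lemma 2.5.

We say that $\xi(t)$ has *level* $t$, and that every $\theta\ge\xi(\infty)$ has level $\infty$. Put $G(\theta)=ge^{-t}$, where $t$ is the level of $\theta$.

**Step 3.** Estimates for $I$.

The value of $I$ does not increase when its arguments move towards each other without changing their order. For $0\le t\le t'<\infty$, we have
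$$I(\xi(t'),\xi(t))=W(t,t'):=\iint_{t<v<w<t'}p(w)q(v)\,dv\,dw.$$
The same formula with $p,q$ exchanged gives $I(\xi(t),\xi(t'))$. Since (2.7) is symmetric in $p,q$, the following estimates apply to both orders of the arguments. Put $\ell=t'-t$.

For $t<v<w<t+1$, (2.7) gives $p(w)q(v)\ge e^{-3}\delta^2g^2e^{-2t}$. Thus
$$W(t,t')\ge\tfrac12e^{-3}\delta^2g^2e^{-2t}\min\{\ell,1\}^2.$$
Since $1-e^{-\ell}\le\min\{\ell,1\}$ and $2e^3<41$, we obtain
$$\delta^2(G(\theta)-G(\theta'))^2\le41\,I(\theta,\theta').\tag{2.8}$$
By the monotonicity of $I$, this also holds when a level is infinite.

If $\ell\le\Lambda$, then $p(w)q(v)\le e^{\lambda\Lambda}p(v)q(v)\le e\,\delta^2g^2e^{-2v}$ in the integral defining $W$. Hence
$$W(t,t')\le e\,\delta^2g^2e^{-2t}\,\ell(1-e^{-\ell}).$$
Using $\ell\le(1+\ell)(1-e^{-\ell})$, we find
$$I(\theta,\theta')\le6\Lambda\delta^2(G(\theta)-G(\theta'))^2\tag{2.9}$$
whenever the two levels are finite and differ by at most $\Lambda$.

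Finally,
$$W(t,t+\ell)=\ell^2\iint_{0<v<w<1}p(t+\ell w)q(t+\ell v)\,dv\,dw.$$
Replacing $\ell$ by $\ell+L$ multiplies the integrand by at most $e^{2\lambda L}\le e^{2\zeta}$. Since $\Lambda-L=L/\zeta$, it follows that
$$W(t,t'+L)\le(1+\zeta)^2e^{2\zeta}W(t,t')\quad\text{if }t'-t\ge\Lambda-L.\tag{2.10}$$

**Step 4.** Properties (i)–(iii) hold.

Property (i) follows from Lemma 2.5 for small $h$. Put $\kappa'=G(\beta)>0$. If $G(\theta)>0$, then $\theta<\beta+h$. If $G(\theta)\le\kappa'$, then $\theta\ge\beta$. This gives (ii) for small $h$.

Lemma 2.5 also gives
$$d(\theta,\theta')=1-\cos(\theta-\theta')+O(h).\tag{2.11}$$
If $|\theta-\theta'|>\tau$, then $d(\theta,\theta')\ge(1-\cos\tau)/2$, and (iii) holds for small $g$. If $|\theta-\theta'|\le\tau$, then (iii) follows from (2.6) and (2.8).

**Step 5.** Property (iv) holds.

Let $t,t',\tilde t,\tilde t'$ be the levels of $\theta,\theta',\tilde\theta,\tilde\theta'$. An angle of infinite level does not move. Since $s\ge e^{-L}G(\theta)$ and $s'\ge e^{-L}G(\theta')$, we have
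$$t\le\tilde t\le t+L,\qquad t'\le\tilde t'\le t'+L.$$
By (2.7), each angle moves by at most $L\lambda h\le h$. For small $h$, Lemma 2.5 now gives the inequalities for $b$ and $b^*$, and (2.11) gives the inequality for $d$ when $|\theta-\theta'|>\tau$.

Suppose that $|\theta-\theta'|\le\tau$. We claim that
$$I(\tilde\theta,\tilde\theta')\le(1+\zeta)^2e^{2\zeta}I(\theta,\theta')+6\Lambda\delta^2(s-s')^2.\tag{2.12}$$
Since Step 3 covers both orders of the arguments, we may assume $\theta\le\theta'$. If $\tilde\theta\le\tilde\theta'=\theta'$, the claim follows from the monotonicity of $I$.

In every other case all four levels are finite, and the larger of the new angles has moved. Now $G(\tilde\theta)\le s$ and $G(\tilde\theta')\le s'$, with equality for an angle that has moved. Therefore
$$|G(\tilde\theta)-G(\tilde\theta')|\le|s-s'|.$$
If $|\tilde t-\tilde t'|\le\Lambda$, the claim follows from (2.9). Otherwise $\tilde t'-\tilde t>\Lambda$, because $\tilde t\le t+L\le\tilde t'+L$. In this case the order of the angles is preserved, $[\tilde t,\tilde t']\subset[t,t'+L]$, and $t'-t>\Lambda-L$. The claim follows from (2.10).

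Both the old and the new pair satisfy (2.6). Since
$$(1+\zeta)^4e^{2\zeta}\le e^{6\zeta}\le1+\varepsilon,\qquad6(1+\zeta)\Lambda\delta^2\le\varepsilon,$$
inequality (2.12) proves (iv). □

## 3. Fixed point theorems and counterexamples

We begin with the main result.

**Theorem 3.1** *For every $\eta>0$, there is a uniformly convex and uniformly smooth norm $\|\cdot\|$ on $\ell_2$ with*
$$(1+\eta)^{-1}|x|\le\|x\|\le(1+\eta)|x|,\quad\forall x\in\ell_2,$$
*such that $E=(\ell_2,\|\cdot\|)$ has the following property. For every $k>1$, there are a nonempty bounded closed convex set $C\subset E$ and a mapping $T:C\to C$ with $F(T)=\emptyset$ and*
$$\phi(T^nx,T^ny)\le k\phi(x,y),\quad\forall x,y\in C,\ n\ge1.$$

*Proof.* The proof has six steps. In the first five, $\varepsilon\in(0,1/4]$ is fixed.

**Step 1.** Construction of a space $E_\varepsilon$.

Put $A_1=1-\varepsilon$ and $B_1=\varepsilon$. For $j\ge2$, put $A_j=2^{-j}$ and $B_j=1-2^{-j}$. Then $A_j^2+B_j^2<1$ and $\prod_jB_j>0$. Define
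$$c_j=A_j\prod_{i<j}B_i,\qquad\alpha_j=\arctan\frac{c_{j+1}}2,\qquad m_j=\prod_{i<j}\frac{\sin^2\alpha_i}4,\qquad\varepsilon_j=2^{-j}\varepsilon.$$
Since $c_{j+1}\le B_j$, we have $\alpha_j<\arcsin B_j$. Apply Lemma 2.6 successively, with the data $\varepsilon_j,m_j,A_j,B_j,\alpha_j$ and
$$\kappa_j=\min\{1/j,\kappa_1',\dots,\kappa_{j-1}'\}.$$
We obtain $N_j,\mu_j,\kappa_j',G_j$ and $Z_j$.

Let $X$ be the space of Lemma 2.4, and let $E_\varepsilon=X\oplus_2\ell_2$, where the second summand has its usual norm. Then $E_\varepsilon$ is uniformly convex and uniformly smooth. Its norm is within the factor $M_1\le e^\varepsilon<\sqrt2$ of a Hilbert norm.

**Step 2.** Construction of $C$.

Put
$$C_0=\{x\in X:\|x\|_1\le1,\ x_j\ge c_j\ \forall j\},\qquad C_1=\{y\in\ell_2:|y|\le1,\ y_j\ge0\ \forall j\},$$
and $C=C_0\times C_1$. This set is bounded, closed and convex. Since $N_j(A_j,B_j)\le1$, downward induction gives
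$$\|(c_1,\dots,c_n,0,\dots)\|_j\le\prod_{i<j}B_i.$$
Hence $(c_j)\in C_0$, and $C$ is nonempty.

For $x\in C_0$, the unit vector $u=x/\|x\|_1$ also belongs to $C_0$. Its angles satisfy $\theta_j\ge\alpha_j$, because $\|u\|_{j+1}\ge u_{j+1}\ge c_{j+1}$ and $u_j\le2$. Put
$$Q(x)=\sup_j\mu_jG_j(\theta_j)\le1.$$
We have $Q(x)>0$. Otherwise Lemma 2.6(ii) and (2.4) would give $\|u\|_j\ge\prod_iB_i>0$ for all $j$, whereas $\|u\|_j\to0$.

**Step 3.** Construction of $T:C\to C$.

Let $(x,y)\in C$, with $u$ and $\theta_j$ as above. Define
$$\tilde y=y+\varepsilon\,(Q(x)-|y|)_+\,e_1,\qquad s=|\tilde y|,\qquad\tilde\theta_j=Z_j(\theta_j,s),\tag{3.1}$$
where $e_1=(1,0,0,\dots)$. We have $s\le\max\{|y|,Q(x)\}\le1$, so $\tilde y\in C_1$. Since $y$ has nonnegative coordinates,
$$s\ge\max\{|y|,\ \varepsilon(Q(x)-|y|)\}\ge\tfrac12\varepsilon Q(x)>0.\tag{3.2}$$
As $G_j\le1/j$, only finitely many angles change. By (2.3) and (2.4), the formula
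$$\tilde x_j=a_j(\tilde\theta_j)\prod_{i<j}b_i(\tilde\theta_i)$$
therefore defines a unit vector $\tilde x\in X$ with angles $\tilde\theta_j$.

We check that $\tilde x\in C_0$. If $\tilde\theta_j=\theta_j$, then $\tilde x_j\ge u_j\ge c_j$, since the functions $b_i$ are nondecreasing. If $\tilde\theta_j\ne\theta_j$, then $0<G_j(\tilde\theta_j)=s\le\kappa_j$. Consequently $G_i(\tilde\theta_i)\le s\le\kappa_i'$ for all $i<j$, and Lemma 2.6(ii) gives $\tilde x_j\ge c_j$.

Let $S$ be the right shift on $\ell_2$, and define
$$T(x,y)=(\tilde x,S\tilde y)\in C.$$
The use of a shift together with a push away from the origin comes from Kakutani's classical example [8].

**Step 4.** $T^n(x,y)=(\tilde x,S^n\tilde y)$ for all $n\ge1$, and $F(T)=\emptyset$.

Since $G_j(\tilde\theta_j)\le s$ for all $j$, we have $Q(\tilde x)\le s=|S^n\tilde y|$. When (3.1) is applied to $(\tilde x,S^n\tilde y)$, the added term vanishes and no angle moves. This proves the formula by induction. If $(x,y)$ were a fixed point, then $S^2\tilde y=S\tilde y$. This forces $\tilde y=0$, contrary to (3.2).

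**Step 5.** $T$ is uniformly $\phi$-Lipschitzian with constant $e^{10\varepsilon}$.

Take $(x,y),(x',y')\in C$, and use primes for the objects associated with the second point. Put $P=\phi(u,u')$ and $Y=|y-y'|^2$.

By Lemma 2.6(i), the weights in (2.5) satisfy $w_j\ge m_j$. Thus Lemma 2.6(iii) gives
$$|Q(x)-Q(x')|^2\le\sup_jm_jd_j(\theta_j,\theta_j')\le P.$$
By (3.1), $|\tilde y-\tilde y'|\le(1+\varepsilon)\sqrt Y+\varepsilon\sqrt P$. The Cauchy–Schwarz inequality yields
$$(s-s')^2\le|\tilde y-\tilde y'|^2\le(1+2\varepsilon)\big((1+\varepsilon)Y+\varepsilon P\big).\tag{3.3}$$

By (3.2), Lemma 2.6(iv) applies for every $j$. The weights $\tilde w_j$ of the pair $\tilde x,\tilde x'$ therefore satisfy $\tilde w_j\le e^{2\varepsilon}w_j$. They also satisfy $\tilde w_j\le M_1^2\le2$. Hence
$$\begin{aligned}\phi(\tilde x,\tilde x')&\le2\sum_j\tilde w_j\big((1+\varepsilon_j)d_j(\theta_j,\theta_j')+\varepsilon_j(s-s')^2\big)\\&\le e^{3\varepsilon}P+4\varepsilon(s-s')^2.\end{aligned}$$
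Together with Step 4 and (3.3), this gives
$$\begin{aligned}\phi(T^n(x,y),T^n(x',y'))&=\phi(\tilde x,\tilde x')+|\tilde y-\tilde y'|^2\\&\le e^{3\varepsilon}P+e^{6\varepsilon}\big((1+\varepsilon)Y+\varepsilon P\big)\\&\le e^{7\varepsilon}(P+Y).\end{aligned}$$
Finally, $\|x\|_1,\|x'\|_1\ge c_1=1-\varepsilon$. By (2.2),
$$P\le(1-\varepsilon)^{-2}\phi(x,x')\le e^{3\varepsilon}\phi(x,x').$$
Since $\phi((x,y),(x',y'))=\phi(x,x')+Y$, the assertion follows.

**Step 6.** One space serves for all $k>1$.

Choose $\varepsilon\in(0,1/4]$ with $e^\varepsilon\le1+\eta$, and let $E$ be the $\ell_2$-sum of the spaces $E_{\varepsilon/n}$, $n\ge1$. After identifying the underlying Hilbert sum with $\ell_2$, we have the required bounds on the norm.

If $v,v'$ are unit vectors of $E_{\varepsilon/n}$ with $\|v-v'\|\ge t$, the parallelogram law gives
$$\Big\|\frac{v+v'}2\Big\|^2\le e^{4\varepsilon/n}-\frac{t^2}4.$$
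Thus, for each $t>0$, the moduli of convexity at $t$ are bounded away from $0$ for large $n$. The finitely many remaining spaces are uniformly convex. By Lemma 2.1, $E$ is uniformly convex. The same argument applies to $E^*$, so $E$ is uniformly smooth.

Given $k>1$, choose $n$ with $e^{10\varepsilon/n}\le k$, and take $C$ and $T$ in the summand $E_{\varepsilon/n}$. □

Next we show that fixed points do exist when $k_n\to1$. The proof is the standard Banach limit argument, which Kohsaka and Takahashi [9] used for nonspreading mappings.

**Theorem 3.2** *Let $C$ be a nonempty bounded closed convex subset of a smooth, strictly convex and reflexive Banach space. Let $\{T_i\}_{i\in I}$ be a commuting family of $\phi$-asymptotically nonexpansive self-mappings of $C$. Then $\bigcap_{i\in I}F(T_i)$ is nonempty, closed and convex.*

*Proof.* Consider first one mapping $T$. We claim that
$$\phi(z,T^mz)\to0\quad\Longrightarrow\quad Tz=z.\tag{3.4}$$
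Indeed, with $v=(z+Tz)/2$,
$$\begin{aligned}\|z\|^2+\|Tz\|^2-2\|v\|^2&=\phi(z,T^{m+1}z)+\phi(Tz,T^{m+1}z)-2\phi(v,T^{m+1}z)\\&\le\phi(z,T^{m+1}z)+k_1\phi(z,T^mz)\to0.\end{aligned}$$
Strict convexity gives $Tz=z$.

Fix $x\in C$ and a Banach limit $\operatorname{LIM}$. By reflexivity and separation, there is $z\in C$ with $\langle z,f\rangle=\operatorname{LIM}_n\langle T^nx,f\rangle$ for all $f\in E^*$. The function $\rho(y)=\operatorname{LIM}_n\phi(T^nx,y)$ satisfies
$$\rho(y)=\rho(z)+\phi(z,y),\qquad\rho(T^mz)\le k_m\rho(z).$$
Hence $\phi(z,T^mz)\le(k_m-1)\rho(z)\to0$, and $z\in F(T)$.

Now let $p,q\in F(T)$, $t\in[0,1]$, $z=tp+(1-t)q$ and $V=t\phi(p,z)+(1-t)\phi(q,z)$. Then
$$\phi(z,T^mz)=t\phi(p,T^mz)+(1-t)\phi(q,T^mz)-V\le(k_m-1)V.$$
By (3.4), $F(T)$ is convex. If $p_n\in F(T)$ and $p_n\to p$, then $\phi(p_n,Tp)\le k_1\phi(p_n,p)\to0$. Thus $\phi(p,Tp)=0$, and $F(T)$ is closed.

In a commuting family, each mapping leaves the fixed point sets of the others invariant. By induction, every finite subfamily has a common fixed point. The weak compactness of $C$ finishes the proof. □

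Reflexivity cannot be omitted, even for strict $\phi$-contractions.

**Theorem 3.3** *Let $E$ be a smooth nonreflexive Banach space and $k\in(0,1)$. There are a nonempty bounded closed convex set $C\subset E$ and a mapping $T:C\to C$ with $F(T)=\emptyset$ and $\phi(Tx,Ty)\le k\phi(x,y)$ for all $x,y\in C$.*

*Proof.* By Lemma 2.2, choose $x^*\in E^*$ of norm $1$ which does not attain its norm. Choose $x^{**}\in E^{**}$ of norm $1$ with $\langle x^*,x^{**}\rangle=1$. Put
$$C=\{x\in E:\langle x,x^*\rangle=1,\ \|x\|\le2\}.$$
Then $\|x\|>1$ for all $x\in C$.

**Step 1.** Construction of a sequence $\{v_m\}\subset C$.

Suppose that $v_1,\dots,v_{m-1}$ have been chosen, and put $M=\operatorname{span}\{v_1,\dots,v_{m-1},x^{**}\}$. Choose a finite subset $\mathcal L_m$ of the unit ball of $E^*$, containing $x^*$ and all earlier $\mathcal L_i$, such that
$$\|v\|\le(1+4^{-m})\max_{f\in\mathcal L_m}|\langle f,v\rangle|,\quad\forall v\in M.$$
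Apply Lemma 2.3 to $M$, $\mathcal L_m$ and $4^{-m}$, and put $v_m=Ux^{**}$. Then $v_m\in C$ and $\|v_m\|\to1$.

Every $z$ in the closed convex hull of $\{v_j:j\ge m\}$ agrees with $x^{**}$ on $\mathcal L_m$. Hence, for $x\in\operatorname{span}\{v_1,\dots,v_{m-1}\}$ and $c\ge0$,
$$\|x+cv_m\|\le(1+4^{-m})\|x+cx^{**}\|\le(1+4^{-m})^2\|x+cz\|.\tag{3.5}$$

**Step 2.** A family of minimization problems.

Let $\Delta=\{\sigma\in\ell_1:\sigma_j\ge0,\ \sum_j\sigma_j=1\}$. For $\sigma\in\Delta$ and $t>0$, put
$$y(\sigma)=\sum_j\sigma_jv_j\in C,\qquad R(\sigma)=\sum_j2^{-j}\sigma_j,\qquad H_t(\sigma)=\|y(\sigma)\|^2-tR(\sigma).$$
Move the mass $\sum_{j>m}\sigma_j$ to the $m$th coordinate. This increases $R$ by at least $2^{-m-1}\sum_{j>m}\sigma_j$. By (3.5), it increases $\|y(\sigma)\|^2$ by at most $4((1+4^{-m})^4-1)\le24\cdot4^{-m}$. Therefore
$$t\,2^{-m-1}\sum_{j>m}\sigma_j\le24\cdot4^{-m}+H_t(\sigma)-\inf_\Delta H_t.$$
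It follows that minimizing sequences are relatively compact in $\ell_1$. So the set $\Delta_t$ of minimizers of $H_t$ is nonempty, compact and convex. The same estimate shows that $\bigcup_{t\ge t_0}\Delta_t$ is relatively compact for every $t_0>0$. As $t\mapsto\Delta_t$ has a closed graph, it is upper semicontinuous.

**Step 3.** There is a mapping $\Gamma:(0,\infty)\to C$ with
$$\phi(\Gamma(s),\Gamma(s'))\le\tfrac14(s-s')^2,\qquad\|\Gamma(s)\|\le1+\tfrac18s^2.\tag{3.6}$$

Let $\sigma\in\Delta_t$ and $\sigma'\in\Delta_{t'}$, and write $y,y',R,R'$ for the corresponding values. Optimality gives $2\langle y'-y,Jy\rangle\ge t(R'-R)$ and the symmetric inequality. Adding them and using (2.1), we obtain
$$0\le\phi(y,y')\le(t-t')(R-R').\tag{3.7}$$
Thus the values of $R$ on $\Delta_t$ are nondecreasing in $t$. As $t\downarrow0$, they tend to their overall infimum $R_0$.

We use Minty's parametrization [13] of a monotone graph. The mapping $t\mapsto t+R(\Delta_t)-R_0$ is upper semicontinuous, and its values are compact intervals. Its range is therefore connected. This range has infimum $0$ and is unbounded above. So, for each $s>0$, we can choose $t>0$ and $\sigma\in\Delta_t$ with $s=t+R(\sigma)-R_0$. Put $\Gamma(s)=y(\sigma)$. The first inequality in (3.6) follows from (3.7).

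Since $\|v_m\|\to1$, we have $\inf H_{t'}\le1$. Hence $\|y'\|^2\le1+t'$ for $\sigma'\in\Delta_{t'}$. From $H_t(\sigma)\le H_t(\sigma')$ we get
$$\|y\|^2\le1+t'+t(R-R_0)\le1+t'+\tfrac14s^2.$$
Letting $t'\downarrow0$ gives the second inequality in (3.6).

**Step 4.** Construction of $T$.

Put $Tx=\Gamma(\sqrt k\,(\|x\|-1))$. By (3.6) and (2.1),
$$\phi(Tx,Ty)\le k(\|x\|-\|y\|)^2\le k\phi(x,y).$$
Moreover, $\|Tx\|-1\le(\|x\|-1)^2/8<\|x\|-1$. Hence $T$ has no fixed point. □

The three theorems give two exact characterizations.

**Corollary 3.4** *Let $\{k_n\}\subset(1,\infty)$ be a convergent sequence. The following are equivalent.*

(a) *In every uniformly convex and uniformly smooth Banach space, every self-mapping of a nonempty bounded closed convex set which satisfies (1.1) has a fixed point.*

(b) *$\lim_nk_n=1$.*

*Proof.* Theorem 3.2 shows that (b) implies (a). If (b) fails, apply Theorem 3.1 with $k=\inf_nk_n>1$. □

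**Corollary 3.5** *For a smooth and strictly convex Banach space $E$, the following are equivalent.*

(a) *$E$ is reflexive.*

(b) *Every $\phi$-asymptotically nonexpansive self-mapping of a nonempty bounded closed convex subset of $E$ has a fixed point.*

(c) *Every $\phi$-nonexpansive self-mapping of such a set has a fixed point.*

*Proof.* Theorem 3.2 gives (a)⇒(b), the implication (b)⇒(c) is immediate, and Theorem 3.3 gives (c)⇒(a). □

**Remark 3.6** In the space of Theorem 3.1, Lifshitz's theorem [10] still gives fixed points on bounded closed convex sets for mappings that are uniformly Lipschitzian in norm with a constant less than $\sqrt2/(1+\eta)^2$. For $\phi$, an arbitrarily small change of the Hilbert norm reduces the admissible constants from a range containing all $k<2$ to exactly $k\le1$. In this sense, $k_n\to1$ is the right existence condition in the class of spaces used in [2, 16].

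**Remark 3.7** The norm in Theorem 3.1 is specially constructed, and the theorem makes no assertion about $L^p$ with its usual norm. The mappings constructed there are not asymptotically regular. Theorem 3.2 supplies the common fixed points assumed in [16] when the family is commuting and $\phi$-asymptotically nonexpansive and $C$ is bounded. It does not assert that one of them solves a given equilibrium problem.
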